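# Approximate Separation for the Dominant of the Hop Constrained Chain Polytope in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dominant of the convex hull of all $(s,t)$-chains with at most $k$ arcs in a digraph with $m$ arcs. Its extended formulation by the Moore-Bellman-Ford algorithm has size of order $km$. We show that approximate separation does not need the factor $k$, even though the hop bound is kept exactly. For $1/\varepsilon$ polynomial in $m$, a Las Vegas algorithm with expected running time $m^{1+o(1)}\varepsilon^{-16}$ either separates a point $x$ from the dominant or establishes that $(1+\varepsilon)x$ belongs to it. Within the same time, it approximates maximum length-bounded flows and minimum fractional length-bounded cuts up to relative error $\varepsilon$, for polynomially bounded nonnegative integer data. The algorithm rests on a dynamic program with a randomized counter. This program also gives a deterministic $\tilde O(m/\varepsilon^2)$ time approximation scheme for the restricted shortest path problem with nonnegative integer data. If the hop bound may be exceeded by a factor $1+\varepsilon$, it further yields an approximate extended formulation whose size does not depend on $k$.

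## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ nodes, $m\ge2$ arcs, and two distinct nodes $s,t$. Parallel arcs are allowed. We assume that no node is isolated and that no arc leaves $t$. An *$(s,t)$-chain* $C$ is a sequence of consecutive arcs leading from $s$ to $t$. It is a *path* if it repeats no node. The vector $\chi^C\in\mathbb R^A$ records how often $C$ uses each arc, and we write $c(C):=c^T\chi^C$ for $c\in\mathbb R^A$.

Given *lengths* $\ell\in\mathbb Z_+^A$ and an integer $k\geq1$, we call $C$ *$k$-bounded* if $\ell(C)\le k$. Let $\mathcal C^{\le k}$ be the convex hull of the vectors $\chi^C$ of all $k$-bounded $(s,t)$-chains, and let
$$\operatorname{dmt}(\mathcal C^{\le k}):=\mathcal C^{\le k}+\mathbb R^A_+ .$$
For $\ell\equiv1$, these are the *hop constrained chain polytope* and its *dominant*. Every chain contains a path, so the dominant is already generated by paths.

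A *$k$-bounded flow* is a nonnegative combination $f=\sum_C f_C\chi^C$ of $k$-bounded $(s,t)$-chains. Its *value* is $\sum_Cf_C$. A *fractional $k$-bounded cut* is a vector $\sigma\ge0$ with $\sigma(C)\ge1$ for all these chains. A point $x\ge0$ lies in the dominant if and only if some $k$-bounded flow $f\le x$ has value 1. Otherwise, some fractional $k$-bounded cut satisfies $\sigma^Tx<1$. Thus, separation amounts to the maximum length-bounded flow problem, see [3].

Grötschel and Stephan [12] derive facets of the two hop constrained polyhedra by projection from the dynamic programming graph of the Moore-Bellman-Ford algorithm, which has about $km$ arcs. They observe that this formulation permits separation by linear programming, and they pose the design of efficient combinatorial separation routines as an open problem. For exact optimization, Kociumaka and Polak [16] have shown that a polynomial improvement of the bound $O(km)$ would carry over to the all-pairs shortest path problem.

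This paper is about the approximate versions of separation and optimization. Throughout, $1/\varepsilon\geq2$ is an integer, $U$ is an upper bound on $k$ and on all other integer data, and $\tilde O$ hides factors polynomial in $\log(mU/\varepsilon)$. The first two of the following results are the closest predecessors of ours. The third is used as a subroutine.

**Fact 1** (Altmanová, Kolman, and Voborník [1]; Haeupler, Hershkowitz, and Saranurak [13]). *For $\ell\equiv1$, a $(1-\varepsilon)$-approximate maximum $k$-bounded flow can be computed in time $O(\varepsilon^{-2}m^2k\log k)$, and also in time $\tilde O(m\cdot\operatorname{poly}(k,1/\varepsilon))$.*

**Fact 2** (Lorenz and Raz [17], improving on Hassin [14]). *Given nonnegative arc weights, a $k$-bounded path of weight at most $1+\varepsilon$ times the minimum can be found in time $O(mn(\log\log n+1/\varepsilon))$.*

**Fact 3** (van den Brand et al. [5], derandomizing [7]). *In a network with $m$ arcs and polynomially bounded integer data, an integral minimum cost flow can be computed deterministically in time $m^{1+o(1)}$.*

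The problem in Fact 2 is the *restricted shortest path problem*. Faster algorithms are known when the length bound is relaxed by a factor $1+\varepsilon$ as well. For fixed $\varepsilon$, Bernstein [4] obtains almost linear time in undirected graphs. Ashvinkumar, Bernstein, and Karczmarz [2] obtain $\tilde O(n^2)$ and $\tilde O(mn^{3/5})$ in digraphs.

We prove three results, of which the first is the main one.

(i) Maximum $k$-bounded flows and minimum fractional $k$-bounded cuts can be approximated up to relative error $\varepsilon$ by an expected number of $\tilde O(\varepsilon^{-8})$ ordinary minimum cost flow computations, each on $\tilde O(m\varepsilon^{-8})$ arcs (Theorem 3.2). If $U$ and $1/\varepsilon$ are polynomial in $m$, the expected time is $m^{1+o(1)}\varepsilon^{-16}$. The same holds for approximate separation over $\operatorname{dmt}(\mathcal C^{\le k})$ (Theorem 3.3).

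(ii) The restricted shortest path problem with nonnegative integer data has a deterministic approximation scheme with running time $\tilde O(m/\varepsilon^2)$ (Theorem 3.1).

(iii) For $0<\delta_0<1$, some polyhedron between $\operatorname{dmt}(\mathcal C^{\le k})$ and $(1-\delta_0)\operatorname{dmt}(\mathcal C^{\le(1+\varepsilon)k})$ has an extended formulation of size $O(m\varepsilon^{-2}\log(2/\delta_0))$ (Theorem 2.1).

In (i) and (ii), the length bound is not relaxed. For fixed $\varepsilon$ and $k\geq m^{\Omega(1)}$, approximate separation therefore takes less time than writing down the formulation of [12]. To the best of our knowledge, no almost linear bound for unrestricted $k$ was known for (i) or (ii).

The underlying idea is as follows. Rounding the arc weights to a few levels fails because the errors add up along a path. Rounding them at random in advance, as in [8], does not give a worst case guarantee either, since an optimizer can seek out a path on which the errors are favorable. We instead round the weight of an arc *after* the arc has been chosen. The errors then form a martingale under every strategy, so about $\varepsilon^{-2}\log k$ levels suffice. Each level is evaluated by one run of Dijkstra's algorithm. For flows, the rounding probabilities become side constraints. We meet them approximately by a short sequence of minimum cost flows, and reduced costs from the dynamic program make the remaining error harmless.

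Several ingredients are borrowed. Replacing a deadline by a few random stages is known from option pricing [6]. Dijkstra's method was extended to recursions of our type by Knuth [15] and Tsitsiklis [20]. We also use pessimistic estimators [18], an update in the spirit of iterative scaling [9], and the multiplicative weights scheme of [11, 10], which was combined with length-bounded blocking flows in [13].

Section 2 introduces the dynamic program and derives a routing procedure from it. Section 3 contains the main results, and Section 4 lists questions that remain open.

## 2 A stochastic dynamic program and preliminary results

### 2.1 The counter graph and a compact formulation

Fix $0<\theta\le1/10$, a positive integer $L$, and *loads* $\tau\in\mathbb R_+^A$. Put $\delta:=\exp(-\theta^2L)$ and $N:=nL$.

The *states* are the pairs $[v,j]$ with $v\in V$ and $0\le j<L$, together with a state $\bot$. We write $[v,j]=\bot$ for $j\ge L$. The states $\bot$ and $[t,j]$ are *terminal*. For every arc $a=(v,v')$ and every $0\le j<L$, there is a *move* $e=(a,j)$ with
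$$X_e:=[v,j],\qquad X_e^0:=[v',j+\lfloor\tau_a\rfloor],\qquad X_e^1:=[v',j+\lfloor\tau_a\rfloor+1],\qquad p_e:=\tau_a-\lfloor\tau_a\rfloor .$$
The move leads from $X_e$ to the *outcome* $X_e^1$ with probability $p_e$, and to the outcome $X_e^0$ otherwise. We put $\ell_e:=\ell_a$ and $\tau_e:=\tau_a$, and we denote the set of moves by $E$.

The *counter graph* $\mathcal D$ has the states and the moves as its nodes. For each $e\in E$, it has the arcs $(X_e,e)$, $(e,X_e^0)$, and $(e,X_e^1)$. A *unit flow* $(y,z)$ is a nonnegative flow of value 1 in $\mathcal D$ from $[s,0]$ to the terminal states, where these three arcs carry $y_e$, $y_e-z_e$, and $z_e$, respectively. It is *fair* if $z_e=p_ey_e$ for all $e$. We write $y(\bot)$ for the amount that arrives at $\bot$.

**Lemma 2.1.** *Let $P$ be an $(s,t)$-path with $\tau(P)\le(1-2\theta)L$. Then there is a fair unit flow with $y(\bot)\le\delta$ and $\sum_jy_{(a,j)}\le\chi^P_a$ for all $a\in A$.*

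*Proof.* Follow $P$ from $[s,0]$ with independent outcomes until a terminal state is reached. The probabilities of using the arcs of $\mathcal D$ form a fair unit flow with the second property. The increment $\xi_a$ of the counter on arc $a$ satisfies $\mathbb E(1+\theta)^{\xi_a}\le\exp(\theta\tau_a)$. Markov's inequality and $\ln(1+\theta)\ge\theta-\theta^2$ give
$$y(\bot)\le\exp(\theta\tau(P))(1+\theta)^{-L}\le\delta.\qquad\square$$

To control deviations in the other direction, define for $\omega\ge0$ and $j<L$
$$\Psi(\omega,[v,j]):=\exp\big(\theta\omega-\theta(1+2\theta)L\big)\,(1-\theta)^{j-L},\qquad\Psi(\omega,\bot):=0 .$$
This function does not increase when the counter increases. Since $-\ln(1-\theta)\le\theta+\theta^2$, we have
$$\Psi(0,[s,0])\le\delta,\qquad\Psi(\omega,X)>1\quad\text{if }X\neq\bot\text{ and }\omega>(1+2\theta)L. \tag{1}$$
Moreover, $(1-\theta)^{\lfloor\tau_e\rfloor}(1-\theta p_e)\le\exp(-\theta\tau_e)$ implies
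$$(1-p_e)\Psi(\omega+\tau_e,X_e^0)+p_e\Psi(\omega+\tau_e,X_e^1)\le\Psi(\omega,X_e). \tag{2}$$

Algorithm 1 computes labels $\pi(X)$ that approximate the least expected length needed to get from $X$ to $t$, where reaching $\bot$ costs a penalty $M>0$. It works with a precision $\gamma>0$ such that $M/\gamma$ is an integer. To *relax* a move $e$ means to round
$$\ell_e+(1-p_e)\pi(X_e^0)+p_e\pi(X_e^1)$$
down to a multiple of $\gamma$, and to replace $\pi(X_e)$ by the result if the result is smaller.

**Algorithm 1: Labeling the counter graph**

1. Set $\pi(\bot):=M$.
2. For $j:=L-1$ down to $0$:
   - Set $\pi[t,j]:=0$ and $\pi[v,j]:=\pi[v,j+1]$ for all $v\ne t$.
   - Relax all moves $(a,j)$ with $\tau_a\ge1$, and declare all nodes of $D$ open.
   - While some node is open, close an open node $v$ with least $\pi[v,j]$. Then relax all moves $(a,j)$ such that $\tau_a<1$ and $a$ leads from an open node to $v$.

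The algorithm consists of $L$ runs of Dijkstra's algorithm. For the final labels, define the *reduced costs* $r_e$ and the differences $\partial_e$ by
$$r_e:=\ell_e+(1-p_e)\pi(X_e^0)+p_e\pi(X_e^1)-\pi(X_e),\qquad\partial_e:=\pi(X_e^1)-\pi(X_e^0).$$
By flow conservation, every fair unit flow satisfies
$$r^Ty=\sum_{e\in E}\ell_ey_e+My(\bot)-\pi[s,0]. \tag{3}$$

**Lemma 2.2.** *The following holds for arbitrary real lengths $\ell\ge0$.*

(a) *$\partial_e\ge0$ and $r_e\ge0$ for all $e\in E$.*

(b) *For every state $X=[v,j]\neq\bot$ and every $\omega\ge0$, there are a terminal state $X'$ and a possibly empty chain $C$ starting at $v$ such that*
$$\ell(C)+\pi(X')+M\Psi(\omega+\tau(C),X')\le\pi(X)+M\Psi(\omega,X)+2\gamma N .$$
*If $X'\ne\bot$, then $C$ ends at $t$.*

*Proof.* (a) Labels are nonnegative and only decrease. Hence $\pi[v,j]\le\pi[v,j+1]$, that is, $\partial_e\ge0$. It follows that every value offered upon closing $v$ is at least $\pi[v,j]$. So the nodes of one level are closed in order of nondecreasing labels.

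When a move is relaxed, the labels of its outcomes are final, and therefore $r_e\ge0$. If $e=(a,j)$ is never relaxed, then $\tau_a<1$ and the tail of $a$ is closed no later than its head. In this case $\pi(X_e)\le\pi(X_e^0)\le\pi(X_e^1)$, and again $r_e\ge0$.

(b) Let $X=[v,j]$ be nonterminal. If $\pi(X)$ still has its initial value, pass to $[v,j+1]$ without using an arc. This leaves $\pi$ unchanged and does not increase $\Psi$.

Otherwise, $\pi(X)$ was last set by a move $e$, and $r_e\le\gamma$. By (2), one outcome $Y$ of $e$ satisfies
$$\ell_e+\pi(Y)+M\Psi(\omega+\tau_e,Y)\le\pi(X)+M\Psi(\omega,X)+\gamma .$$
Append the arc of $e$ to the chain and continue from $Y$ with load $\omega+\tau_e$.

Each step leads to $\bot$ or to a state that was closed earlier, so there are at most $N$ steps. The stated bound allows for an additional error $\gamma$ in each comparison of two outcomes. $\square$

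**Theorem 2.1.** *Let $0<\delta_0<1$. There is a polyhedron $\mathcal R$ that has an extended formulation with $O(m\varepsilon^{-2}\log(2/\delta_0))$ variables and constraints and satisfies*
$$\operatorname{dmt}(\mathcal C^{\le k})\subseteq\mathcal R\subseteq(1-\delta_0)\operatorname{dmt}(\mathcal C^{\le(1+\varepsilon)k}).$$

*Proof.* Take $\theta:=\varepsilon/5$, $L:=\lceil\theta^{-2}\ln(2/\delta_0)\rceil$, and $\tau:=(1-2\theta)L\ell/k$. Let $\mathcal R$ be the set of all $x$ for which there is a fair unit flow with $y(\bot)\le\delta_0/2$ and $x_a\ge\sum_jy_{(a,j)}$ for all $a$. Lemma 2.1 gives the first inclusion.

For the second, let $x\in\mathcal R$, and let $\sigma$ be a fractional $(1+\varepsilon)k$-bounded cut. We have to show that $\sigma^Tx\ge1-\delta_0$. Keep the loads $\tau$, and run Algorithm 1 with $M=1$ and with $\sigma$ in place of the lengths. Since
$$1+2\theta\le(1+5\theta)(1-2\theta), \tag{4}$$
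every $(s,t)$-chain has $\sigma(C)\ge1$ or $\tau(C)>(1+2\theta)L$. So for $X=[s,0]$ and $\omega=0$, the left-hand side in Lemma 2.2 (b) is at least 1. By (1), $\pi[s,0]\ge1-\delta_0/2-2\gamma N$. Now (3) and $r\ge0$ give $\sigma^Tx\ge1-\delta_0-2\gamma N$, and we let $\gamma$ tend to 0. $\square$

### 2.2 Preliminary results

In Theorem 2.1, the counter measures length, and this is why the length bound is relaxed. From now on, it measures a second quantity, given by *weights* $w\in\mathbb Z_+^A$. Length is handled by the labels, which are accurate enough to distinguish $k$ from $k+1$.

Fix a rational *threshold* $\lambda>0$ and numbers $\theta\leq1/10$ and $\eta\le1$ whose reciprocals are positive integers. In all applications, $1/\eta=\tilde O(1)$, and all parameters have numerators and denominators polynomial in $mU/\varepsilon$. Put $M:=k+1$, let $L$ be the least power of two with $L\ge\theta^{-2}\ln(8M/\eta)$, and set
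$$\tau:=(1-2\theta)Lw/\lambda,\qquad\gamma:=\eta/(16N).$$
Then $L=\tilde O(\theta^{-2})$, $M\delta\le\eta/8$, and $2\gamma N=\eta/8$.

An $(s,t)$-chain $C$ is *good* if $\ell(C)\le k$ and $w(C)\le(1+5\theta)\lambda$. Its *gain* is
$$g(C):=k+1-\ell(C).$$
Suppose that we pass from $[s,0]$ to a terminal state $X$ along a chain $C$. We define the *payoff* to be $g(C)$ if $X\ne\bot$ and $C$ is good, and to be 0 otherwise. By (1) and (4),
$$M-\ell(C)-\pi(X)-M\Psi(\tau(C),X)\le\text{payoff}. \tag{5}$$

**Lemma 2.3.** *In deterministic time $\tilde O(mL)$, one can either find a good chain or establish that no $k$-bounded path has weight at most $\lambda$.*

*Proof.* Run Algorithm 1. If some $k$-bounded path has weight at most $\lambda$, then Lemma 2.1, (3), and $r\geq0$ give $\pi[s,0]\le k+1/8$.

Conversely, suppose that $\pi[s,0]\le k+1/8$. Carry out the proof of Lemma 2.2 (b) from $[s,0]$ with $\omega=0$. The values of $\Psi$ remain bounded during this process, so $\tilde O(1)$ bits of precision suffice. At the end, the left-hand side of (5) is at least $5/8$. Hence the chain is good. $\square$

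We turn from single chains to flows. Let $u\in\mathbb Z_+^A$ be capacities, and let $F>0$ and $\Delta\ge1$ be powers of two, where negative exponents are allowed for $F$. Let $\mathcal Q$ be the set of unit flows with
$$y_{(a,j)}\le\min\{1,u_a/F\}\qquad\text{for all }(a,j)\in E.$$
This is an ordinary flow polytope. Fairness is not a network constraint, but it can be enforced approximately.

**Lemma 2.4.** *Let $\mathcal Q\ne\emptyset$. With $\tilde O(L^2)$ minimum cost flow computations on $\tilde O(mL^3)$ arcs each, one can find $(y,z)\in\mathcal Q$ such that every fair $(y^*,z^*)\in\mathcal Q$ satisfies*
$$r^Ty+\Delta\sum_{e\in E}|z_e-p_ey_e|\le r^Ty^*+\eta\Delta/2. \tag{6}$$
*The entries of $(y,z)$ are multiples of $1/S$, where $S$ is a power of two that is polynomial in $mU/\varepsilon$.*

*Proof.* Put
$$\nu:=\frac1{|E|},\qquad\kappa:=\frac{\eta}{10(L+1)},\qquad\zeta:=\frac{\kappa\eta}{40(L+1)}.$$
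For $(y,z)\in\mathcal Q$, write $\alpha_e:=p_ey_e+\nu$ and $\beta_e:=z_e+\nu$. We maintain a vector $c\in\mathbb R^E$, initially with $c_e=\nu$.

One iteration minimizes a separable convex function over $\mathcal Q$. Its derivatives with respect to $y_e$ and $z_e$ are
$$\kappa r_e/\Delta+p_e\ln(\alpha_e/c_e)\qquad\text{and}\qquad\ln(\beta_e/c_e),$$
except that each logarithm is replaced by a nondecreasing step function that differs from it by at most $\zeta$. The iteration then replaces $c_e$ by $c'_e:=\sqrt{\alpha_e\beta_e}$, evaluated at the minimizer.

As a function of $y_e\in[0,1]$ or $z_e\in[0,1]$, each logarithm is $|E|$-Lipschitz and increases by at most $\ln(1+|E|)$. So $\tilde O(1/\zeta)=\tilde O(L^2)$ steps suffice, with breakpoints and values on a dyadic grid of polynomial size. We represent each step by a parallel arc. After scaling, an iteration is then one minimum cost flow computation with integer data polynomial in $mU/\varepsilon$.

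Let $(y^*,z^*)\in\mathcal Q$ be fair. Put $\mu_e:=z_e^*+\nu=p_ey_e^*+\nu$ and
$$K(c):=\sum_e\big(\mu_e\ln(\mu_e/c_e)-\mu_e+c_e\big)\ge0,\qquad H:=\sum_e\big(\sqrt{\alpha_e}-\sqrt{\beta_e}\big)^2 .$$
Each arc $(e,X_e^1)$ raises the counter. Thus, a path in $\mathcal D$ uses at most $L$ such arcs, and a cycle uses none. It follows that
$$\sum_e\beta_e\le L+1,\qquad\sum_e\mu_e\le L+1,\qquad\sum_e\alpha_e\le2(L+1)+2H.$$
The first order optimality condition in the direction of $(y^*,z^*)$ gives
$$\frac\kappa\Delta r^T(y-y^*)+\sum_e\Big((\alpha_e-\mu_e)\ln\frac{\alpha_e}{c_e}+(\beta_e-\mu_e)\ln\frac{\beta_e}{c_e}\Big)\le\zeta\sum_e(\alpha_e+\beta_e+2\mu_e).$$
The right-hand side is at most $5\zeta(L+1)+H/2$. Since $b\ln(b/c_e)\ge b-c_e$ for $b>0$, the sum on the left is at least
$$\sum_e\Big(\alpha_e+\beta_e-2c_e-2\mu_e\ln\frac{c'_e}{c_e}\Big)=H-2\big(K(c)-K(c')\big).$$
Therefore,
$$\frac\kappa\Delta r^T(y-y^*)+\frac H2\le2\big(K(c)-K(c')\big)+\frac{\kappa\eta}8. \tag{7}$$

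Initially, $K(c)\le(L+1)\ln(1+|E|)$. We perform $\lceil16(L+1)\ln(1+|E|)/(\kappa\eta)\rceil$ iterations. Summing (7) shows that its left-hand side is at most $\kappa\eta/4$ in one of them. By the Cauchy-Schwarz inequality,
$$\sum_e|z_e-p_ey_e|=\sum_e|\alpha_e-\beta_e|\le H+2\sqrt{H(L+1)}\le\frac\eta4+\frac H{2\kappa}.$$
So this iterate satisfies (6). We return the iterate that minimizes the left-hand side of (6). $\square$

The *random walk* of an acyclic unit flow starts at $[s,0]$ and leaves each nonterminal node of $\mathcal D$ along an arc chosen with probability proportional to its flow. The next lemma shows that unfairness reduces its payoff only at the rate $\Delta$. This matters because $\Delta$ may be much smaller than $k$.

**Lemma 2.5.** *Suppose that every good chain has gain at most $\Delta$. Let $(y,z)$ be a unit flow, and make it acyclic by canceling cycles. The random walk of the resulting flow has expected payoff at least*
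$$M-\pi[s,0]-\frac\eta4-r^Ty-\Delta\sum_e|z_e-p_ey_e| .$$

*Proof.* Write $b^+:=\max\{b,0\}$ and define
$$\operatorname{loss}(y,z):=\sum_e\Big(r_ey_e+\min\{\Delta,\partial_e\}\,(z_e-p_ey_e)^++\Delta\,(p_ey_e-z_e)^+\Big).$$
This is at most $r^Ty+\Delta\sum_e|z_e-p_ey_e|$.

A cycle of $\mathcal D$ uses only outcomes $X_e^0$, so its moves satisfy $\sum r_e=\sum(\ell_e+p_e\partial_e)$. Canceling an amount $b$ along it leaves $z$ unchanged. It lowers the first terms of the loss by at least $b\sum p_e\partial_e$, raises the second terms by at most this amount, and does not raise the third terms. So it suffices to prove the bound $M-\pi[s,0]-\eta/4-\operatorname{loss}(y,z)$ for acyclic flows.

If the walk has reached the state $X$ along the chain $C$, put
$$\Phi:=M-\ell(C)-\pi(X)-M\Psi(\tau(C),X)-\eta/8 .$$
By Lemma 2.2 (b) and (5), $\Phi$ is at most the payoff of some continuation of $C$ in $D$. Hence $0\le\Phi^+\le\Delta$. This bound does not depend on the flow, so it also holds for outcomes that the walk takes with probability 0. Initially, $\Phi\ge M-\pi[s,0]-\eta/4$. At the end, $\Phi^+$ is at most the payoff.

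Suppose that the walk takes the move $e$, and let $\Phi_0,\Phi_1$ be the values of $\Phi$ at its two outcomes. By (2), convexity, and $r_e\ge0$,
$$(1-p_e)\Phi_0^++p_e\Phi_1^+\ge(\Phi-r_e)^+\ge\Phi^+-r_e .$$
Since $\Psi$ does not increase with the counter, $\Phi_1\ge\Phi_0-\partial_e$. Thus,
$$-\min\{\Delta,\partial_e\}\le\Phi_1^+-\Phi_0^+\le\Delta .$$
The walk chooses $X_e^1$ with probability $z_e/y_e$ in place of $p_e$. So the conditional expected decrease of $\Phi^+$ is at most
$$r_e+\min\{\Delta,\partial_e\}\,(z_e/y_e-p_e)^++\Delta\,(p_e-z_e/y_e)^+ .$$
The move $e$ is taken with probability $y_e$. Summing over $E$ proves the claim. $\square$

**Proposition 2.1.** *There is a randomized procedure that returns the arc values of a flow $f=\sum_Cf_C\chi^C\le u$ consisting of good chains. It uses the flow computations of Lemma 2.4 and further expected time $\tilde O(mL^5)$.*

*Suppose that every good chain has gain at most $\Delta$. Suppose also that some flow of value $F$ respects $u$ and consists of paths of weight at most $\lambda$ and gain at least $\rho$, where $\rho\ge\eta\Delta$. Then, for every $q\ge1$,*
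$$\mathbb E\sum_Cf_C\,g(C)^q\ge\frac FL(\rho-\eta\Delta)^q .$$

*Proof.* If $\mathcal Q=\emptyset$, return the zero flow. Otherwise, run Algorithm 1 and apply Lemma 2.4. Make the resulting flow acyclic, which takes time $\tilde O(mL)$ and preserves the denominator $S$, see [19].

Place a list of $S$ particles at $[s,0]$, and process the nodes of $\mathcal D$ in a topological order of the flow. At a nonterminal node, concatenate the arriving lists and rotate the result cyclically by a uniformly random offset. Then cut it into consecutive sublists, sending $S$ times its flow value along each outgoing arc. Given all earlier choices, the position of a particle after the rotation is uniform. So each single particle performs the random walk of the flow.

Every particle that reaches a terminal state $X\neq\bot$ along a good chain contributes the amount $F/(LS)$ of this chain to $f$. Each arc of $D$ has $L$ moves, and hence $f\le u$.

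To implement this, store consecutive particles with a common history as one block, together with their number and their accumulated length and weight. A rotation or a cut splits at most one block, so there are $O(mL)$ blocks. In balanced trees, each split, each concatenation, and each addition of a constant to a whole list takes logarithmic time. At the end, mark the contributing blocks and undo the list operations in reverse order, maintaining the number of marked particles in each subtree. This yields all arc values of $f$ in time $\tilde O(mL)$.

Under the hypotheses, averaging the flows of Lemma 2.1 gives a fair $(y^*,z^*)\in\mathcal Q$. By (3),
$$r^Ty^*\le M-\rho+\eta/8-\pi[s,0].$$
By (6) and Lemma 2.5, each particle has expected payoff at least
$$\rho-3\eta/8-\eta\Delta/2\ge\rho-\eta\Delta .$$
Jensen's inequality completes the proof. $\square$

## 3 Main results

We first treat optimization. We then use Proposition 2.1 to block all $k$-bounded paths of small weight, and we derive the results on flows and separation from these blocking flows.

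### 3.1 Optimization

**Theorem 3.1.** *Let $\ell,w\in\mathbb Z_+^A$. In deterministic time $\tilde O(m/\varepsilon^2)$, one can either find a $k$-bounded $(s,t)$-path whose weight is at most $1+\varepsilon$ times the minimum, or establish that no $k$-bounded $(s,t)$-path exists.*

*Proof.* Two shortest path computations with respect to $\ell$ decide whether a $k$-bounded path exists and whether there is one of weight 0. In the remaining case, the minimum weight lies between 1 and $nU$.

Use Lemma 2.3 with $\theta=\varepsilon/5$ and $\eta=1$ in a binary search over the integers $\lambda$. After $O(\log(nU))$ steps, we have an integer $\lambda$ such that the minimum exceeds $\lambda-1$, and a $k$-bounded chain of weight at most $(1+\varepsilon)\lambda$. Return a path contained in this chain. $\square$

### 3.2 Blocking flows

**Proposition 3.1.** *Let $w\in\mathbb Z_+^A$, let $\lambda$ be a positive integer, and let $u\in[0,U]^A$ have dyadic entries with $\tilde O(1)$ bits. A Las Vegas algorithm finds a flow $f\le u$ with the following properties.*

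(a) *$f$ consists of $k$-bounded chains of weight at most $(1+\varepsilon)\lambda$.*

(b) *Every $k$-bounded path of weight at most $\lambda$ contains an arc with $u_a-f_a<1$.*

*In expectation, it uses $\tilde O(\varepsilon^{-6})$ minimum cost flow computations on $\tilde O(m\varepsilon^{-6})$ arcs each, and further time $\tilde O(m\varepsilon^{-12})$.*

*Proof.* Put
$$q:=\lceil\log_2(4mU)\rceil,\quad R:=\big\lceil\log_2\big(mU(k+1)^q\big)\big\rceil,\quad\theta:=\frac{\varepsilon}{10(R+1)},\quad\eta:=\frac1{8q},$$
and define thresholds
$$\lambda_i:=\lambda\Big(1+\varepsilon-\frac{\varepsilon i}{R+1}\Big),\qquad i=0,\dots,R+1 .$$
Then $(1+5\theta)\lambda_i\le\lambda_{i-1}$ and $L=\tilde O(\varepsilon^{-2})$.

We maintain residual capacities $\bar u$, initially equal to $u$, and delete every arc as soon as $\bar u_a<1$. One round consists of three steps.

1. Apply Lemma 2.3 with threshold $\lambda_{R+1}=\lambda$ to the remaining digraph. If it finds no chain, stop.
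2. Choose, uniformly and independently, an index $i\in\{1,\dots,R\}$ and powers of two $F\in[1/(32q),mU]$ and $\Delta\in[1,2(k+1)]$.
3. Apply Proposition 2.1 with capacities $\lfloor\bar u\rfloor$ and threshold $\lambda_i$. Add the returned flow to $f$, and subtract it from $\bar u$.

Property (a) always holds, and (b) holds when the algorithm stops. All flow values are dyadic with polynomially bounded denominators. It remains to bound the expected number of rounds by $\tilde O(L)$.

Let $G_i$ be the maximum of $\sum_Cf'_C\,g(C)^q$ over all flows $f'\le\bar u$ in the remaining digraph that consist of $k$-bounded chains of weight at most $\lambda_i$. The maximum is attained by a flow on paths. We have $2^R\ge G_0\ge\dots\ge G_R$, and no $G_i$ ever increases.

If Step 1 finds a chain, then $G_R\ge1$. Hence there is an index $i\in\{1,\dots,R\}$ with $G_{i-1}\le2G_i$. Let $g_*$ be the largest gain of a remaining $k$-bounded chain of weight at most $\lambda_{i-1}$. All remaining capacities are at least 1, so
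$$g_*^q\le G_{i-1}\le2G_i .$$

Consider a flow on paths that attains $G_i$. Its paths of gain less than $g_*/2$ contribute at most $mU2^{-q}g_*^q\le G_i/2$. Divide the other paths into $q$ groups, in each of which $g^q$ lies in an interval $[\rho^q,2\rho^q]$ with $g_*/2\le\rho\le g_*$. Some group contributes at least $G_i/(2q)$. Its flow value $\varphi$ therefore satisfies
$$\varphi\rho^q\ge\frac{G_{i-1}}{8q},\qquad\text{and in particular}\qquad\varphi\ge\frac1{8q}.$$
Take powers of two $F\in(\varphi/4,\varphi/2]$ and $\Delta\in[g_*,2g_*)$. Step 2 has only $\tilde O(1)$ possible results, and this triple $(i,F,\Delta)$ is one of them.

Suppose that this triple is chosen. Since $\lfloor\bar u\rfloor\ge\bar u/2$ on the remaining arcs, the hypotheses of Proposition 2.1 hold, with $\eta\Delta\le\rho/(2q)$. The returned flow $f'$ thus satisfies
$$\mathbb E\sum_Cf'_C\,g(C)^q\ge\frac FL\,\rho^q\Big(1-\frac1{2q}\Big)^q\ge\frac{G_{i-1}}{64qL}.$$
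Its chains have weight at most $\lambda_{i-1}$. Adding $f'$ to a flow that is feasible after the round gives a flow that was feasible before. So $G_{i-1}$ drops by at least $\sum_Cf'_C\,g(C)^q$.

The potential $\sum_{j=0}^R\ln(1+G_j)$ lies in $[0,(R+1)^2]$ and never increases. As $G_{i-1}\ge1$, it drops by at least $1/(128qL)$ in expectation when the above triple is chosen. Every round that passes Step 1 therefore lowers it by $1/\tilde O(L)$ in expectation, and the claim follows. $\square$

### 3.3 Length-bounded flows and separation

**Theorem 3.2.** *Let $\ell\in\mathbb Z_+^A$, and let $u$ be positive integer capacities. A Las Vegas algorithm computes the arc values of a $k$-bounded flow $f\le u$ and a fractional $k$-bounded cut $\sigma$ such that the value of $f$ is at least $(1-\varepsilon)u^T\sigma$.*

*In expectation, it uses $\tilde O(\varepsilon^{-8})$ minimum cost flow computations on $\tilde O(m\varepsilon^{-8})$ arcs each, and further time $\tilde O(m\varepsilon^{-16})$. If $U$ and $1/\varepsilon$ are polynomial in $m$, its expected running time is $m^{1+o(1)}\varepsilon^{-16}$.*

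*Proof.* We prove the guarantee with $1-6\varepsilon$ in place of $1-\varepsilon$, which suffices. If there is no $k$-bounded path, return $f=0$ and $\sigma=0$. Otherwise, scale the capacities and $U$ by $1/\varepsilon$, so that $u_a\ge1/\varepsilon$ for all $a$.

Put $\Lambda_h:=(1+\varepsilon)^h/U$. Let $J=\tilde O(\varepsilon^{-2})$ be the least index with $\Lambda_J\ge m^{1/\varepsilon}$. Replace each arc $a$ by parallel copies $a_0,\dots,a_{J+1}$. The copy $a_i$ has capacity $u_a$, length $\ell_a$, and weight $(1+\varepsilon)^i/u_a$. A copy is *exhausted* once its residual capacity is less than 1.

For $h=1,\dots,J$, phase $h$ works on the copies that are not exhausted and have weight at most $\Lambda_h$. Multiply their weights by $n/(\varepsilon\Lambda_h)$ and round up. Apply Proposition 3.1 with these integer weights, the residual capacities, and the threshold $(1+\varepsilon)n/\varepsilon$, and route the resulting flow. Let $F_h$ be its value.

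In terms of the unrounded weights, the chains of this flow have weight at most $(1+\varepsilon)^2\Lambda_h$. A path has fewer than $n$ arcs, so after the phase every $k$-bounded path of weight at most $\Lambda_h$ contains an exhausted copy. The copies $a_{J+1}$ are never used.

Let $w^h_a$ be the least weight of a copy of $a$ that is not exhausted after phase $h$, with $w^0_a:=1/u_a$. Then $w^h/\Lambda_h$ is a fractional $k$-bounded cut for $h=0,\dots,J$. Among these cuts, let $\sigma$ be one that minimizes $B:=u^T\sigma$.

Let $W_h$ be the sum over all copies of weight times flow after phase $h$, and put
$$Z_h:=m+\frac{\varepsilon}{1-\varepsilon}W_h .$$
An exhausted copy $a_i$ contributes at least $(1-\varepsilon)(1+\varepsilon)^i$ to $W_h$. Summing the geometric series for each arc gives $u^Tw^h\le Z_h$, and hence $\Lambda_h\le Z_h/B$. It follows that
$$W_h-W_{h-1}\le(1+\varepsilon)^3\Lambda_{h-1}F_h\le(1+\varepsilon)^3\,\frac{F_hZ_{h-1}}B .$$
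Using $\ln(1+b)\le b$ and summing over the phases, we obtain
$$\ln\frac{Z_J}m\le\frac{\varepsilon(1+\varepsilon)^3}{(1-\varepsilon)B}\sum_{h=1}^JF_h. \tag{8}$$
A $k$-bounded path exists, so $Z_J\ge u^Tw^J\ge\Lambda_J\ge m^{1/\varepsilon}$. The left-hand side of (8) is therefore at least $(1-\varepsilon)\ln Z_J$.

Add up the flow on the copies of each arc, and let $\Gamma$ be the largest ratio of this sum to $u_a$. For an arc attaining $\Gamma$, the contribution to $W_J$ is smallest when its lightest copies are filled first. This contribution is thus at least $((1+\varepsilon)^\Gamma-1)/\varepsilon$. Hence $(1+\varepsilon)^\Gamma\le Z_J$, and
$$\Gamma\le\frac{1+\varepsilon}{\varepsilon}\ln Z_J .$$
Dividing the total flow by $\Gamma$ gives a $k$-bounded flow $f\le u$. By (8), its value is at least
$$\frac{(1-\varepsilon)^2}{(1+\varepsilon)^4}B\ge(1-6\varepsilon)\,u^T\sigma .$$

There are $\tilde O(\varepsilon^{-2})$ phases, each on $\tilde O(m\varepsilon^{-2})$ arcs. The unrounded weights have $\tilde O(\varepsilon^{-2})$ bits, so computing with them exactly does not affect the time bound. Proposition 3.1 and Fact 3 give the stated bounds. $\square$

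By weak duality, the value of every $k$-bounded flow that respects $u$ is at most $u^T\sigma$. So both outputs of Theorem 3.2 are optimal up to the factor $1-\varepsilon$.

**Theorem 3.3.** *Let $\ell$, $k$, and $1/\varepsilon$ be polynomially bounded in $m$. Given $x\in\mathbb Q^A$, a Las Vegas algorithm either returns an inequality that is valid for $\operatorname{dmt}(\mathcal C^{\le k})$ and violated by $x$, or correctly asserts that $(1+\varepsilon)x\in\operatorname{dmt}(\mathcal C^{\le k})$. Apart from reading and rounding the entries of $x$, its expected running time is $m^{1+o(1)}\varepsilon^{-16}$.*

*Proof.* We may assume that $x\ge0$. Put $\varepsilon':=\varepsilon/6$ and $Q:=m/\varepsilon'$. Apply Theorem 3.2 with accuracy $\varepsilon'$ to the capacities
$$u_a:=\max\big\{1,\lceil Q\min\{x_a,Q\}\rceil\big\}.$$

First, suppose that $u^T\sigma<(1-\varepsilon')Q$. The arcs with $x_a>Q$ have capacity $Q^2$, so their entries in $\sigma$ sum to at most $1/Q\le\varepsilon'$. Set these entries to 0, and divide the others by $1-\varepsilon'$. The resulting vector $\sigma'$ satisfies $\sigma'(P)\ge1$ for every $k$-bounded path $P$. It therefore defines a valid inequality with right-hand side 1, and $\sigma'^Tx<1$.

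Otherwise, $f$ has value at least $(1-\varepsilon')^2Q$, and $f_a\le Qx_a+1$ for all $a$. For each arc in turn, remove one unit of flow from the chains through it, or all of their flow if there is less. What remains is a $k$-bounded flow that is at most $Qx$ and has value at least $(1-3\varepsilon')Q$. Since $(1+\varepsilon)(1-3\varepsilon')\ge1$, the point $(1+\varepsilon)x$ lies in the dominant. $\square$

In the hop constrained case $\ell\equiv1$, one may assume that $k<n$, so only the assumption on $\varepsilon$ is needed.

## 4 Concluding remarks

For the dominant, the separation problem raised in [12] can be solved to any fixed relative accuracy by polylogarithmically many shortest path and minimum cost flow computations on graphs of nearly linear size. The reduction uses no general linear programming solver and works with any minimum cost flow algorithm that returns integral optima. The almost linear time bound relies on Fact 3.

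Our results do not give a combinatorial algorithm for exact separation, and the inequalities we find need not define facets. They also do not cover the polytope $\mathcal C^{\le k}$ itself. Its facets can have negative coefficients, whereas both Algorithm 1 and the blocking flows require nonnegative data.

We have not tried to optimize the exponent 16, and the separation algorithm is not practical in its present form. Algorithm 1 and the formulation of Theorem 2.1 are much simpler, and it would be worthwhile to test them on network design problems with large length bounds. It also remains open whether Theorem 3.2 can be derandomized.
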